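# Box Constraints Square the Worst-Case Conditioning Cost of Equilibrium Sensitivities in Three-Party Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypergradient methods for deception Stackelberg equilibria need the derivative of the attackers' equilibrium with respect to the defender's action. This paper determines the worst-case cost of that derivative, uniformly in the number of attackers. The attackers play a smooth, strongly monotone game on a box, with normalized data, and the defender's scalar action is uniformly random. Let the condition number $Q$ exceed an absolute constant, and let $\epsilon\le 1/Q$. We prove that root-mean-square error $\epsilon$ costs $\Theta(Q^2\ln(1/\epsilon))$ pseudogradient and Jacobian–vector queries, and $\Theta(Q\ln(1/\epsilon))$ in potential games. The factors $Q^2$ and $Q$ are the squares of those that suffice for the equilibrium itself. The lower bounds hold for randomized algorithms and linear-quadratic games. They also hold per action when many independent random actions are treated together. Finally, the online inner loop used by Xin, Xu and Hong, started from zero with the standard step size, needs $\Theta(Q^3\ln(1/\epsilon))$ iterations in the worst case.

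**Index Terms:** Three-party game; Deception Stackelberg equilibrium; Hypergradient; Oracle lower bound

## I. Introduction

In many security problems, a defender commits to an action before an insider and a group of attackers respond. Xin, Xu and Hong [1] model this as a three-party game in which the defender can also misreport a parameter, with applications to wireless links and microgrids. They compute a Deception Stackelberg equilibrium (DSE) by two nested loops. The inner loop estimates the attackers' equilibrium and its derivative with respect to the defender's action, called the *sensitivity*. The outer loop uses both to take a hypergradient step.

The attackers' actions are bounded, so the equilibrium has a kink whenever an attacker reaches or leaves a bound. The convergence theorem of [1] assumes that the iterates eventually avoid the kinks. It also assumes that the inner tolerance eventually falls below an identification radius [1, Assumption 4.2]. This radius depends on the unknown equilibrium, and the work needed to reach it is not bounded.

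Without active constraints, a sensitivity costs about as much as an equilibrium. One might expect the same on a box at a randomly chosen action, since a linear-quadratic game has only finitely many kinks. The purpose of this paper is to show that this expectation is false, and to determine how far the inner loop can be improved.

### A. Contributions

Let $Q$ be the condition number of the attackers' game. Put $\nu=Q$ for general games and $\nu=\sqrt Q$ for potential games. All results concern games satisfying Assumption 2.1 and uniformly random defender actions.

1. We prove that, for large $Q$ and $\epsilon\le1/100$, an $\epsilon$-accurate sensitivity requires $\Omega(\nu^2\ln(1/\epsilon))$ queries. With fewer queries, no algorithm can guarantee success probability above $0.51$ even for the sign of a hypergradient of magnitude at least $\epsilon$. For $m\le\epsilon^{-c\nu}$ independent actions, the bound is multiplied by $m$, so warm starts between them save at most a constant factor (Theorem 3.1).

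2. We give an inner loop that uses $O(\nu^2\ln(Q/\epsilon))$ queries and needs no identification assumption (Theorem 4.1).

3. We determine the worst-case iteration count of the cold-started online scheme of [1] (Theorem 4.2).

For large $Q$ and $\epsilon\le1/Q$, the costs are as follows. The first column is classical.

| | Equilibrium | Sensitivity |
|---|---|---|
| General games, best method | $O(Q\ln\frac1\epsilon)$ | $\Theta(Q^2\ln\frac1\epsilon)$ |
| Potential games, best method | $O(\sqrt Q\ln\frac1\epsilon)$ | $\Theta(Q\ln\frac1\epsilon)$ |
| General games, scheme of [1] | $O(Q^2\ln\frac1\epsilon)$ | $\Theta(Q^3\ln\frac1\epsilon)$ |

### B. Related work

The inner loop of [1] follows Grontas et al. [2]. For smooth contractions, derivatives converge at essentially the rate of the iterates [3]. For nonsmooth problems, linear convergence is known after support identification [4], and at almost every parameter with a constant depending on that parameter [5]. The closest upper bound is due to Grazzi, Pontil and Salzo [6, Theorem 4.1]. It is nonasymptotic and resembles the smooth bound, but contains the reciprocal of an identification radius. Our results show that such a term cannot simply be dropped, even at a random parameter. For boxes, they give the uniform bound that replaces it.

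The closest lower bounds known to us concern linear systems. Dereziński, Epperly and Meyer [7], improving on [8], show that randomized algorithms need $\Omega(Q\ln(1/\epsilon))$ matrix–vector products in general, and $\Omega(\sqrt Q\ln(1/\epsilon))$ for positive definite systems. Our bounds square these condition-number factors. Like their one-sided bound, our proof uses the conditional law of a partly observed Haar matrix.

Several other ingredients have precedents. Parametric quadratic programs can have exponentially many pieces [9], [10]. Repeated folding is Telgarsky's device for producing oscillations [11], and networks are represented as monotone equilibria in [12]. Our auxiliary Lemma 4.1 is related to the fractional smoothness of truncations [13], [14]. Its proof uses Widman's hole-filling technique [15].

## II. Three-Party Game and Query Model

### A. Notation and Preliminaries

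We write $\|\cdot\|$ for Euclidean and operator norms, $\mathbb P_K$ for projection onto $K$, and $\mathrm J$ for Jacobians. The vectors $e_i$ form the standard basis, and $t^\pm=\max(\pm t,0)$ coordinatewise. The symbols $c,C$ and all implied constants are absolute. A *square wave of half-period* $\tau$ is a function $\mathbb R\to\{\pm1\}$ that changes sign exactly on a translate of $\tau\mathbb Z$.

We use two standard facts about a $\mu$-strongly monotone, $\kappa$-Lipschitz variational inequality on a closed convex set, with $Q=\kappa/\mu$.

- An extragradient step of size $1/(4\kappa)$ multiplies the squared distance to the solution by at most $1-1/(4Q)$; see [16] for the analysis.
- If the operator is a gradient and the initial distance is at most $1$, one projected gradient step followed by $k$ accelerated steps leaves an objective gap of at most $\kappa(1-Q^{-1/2})^k$ [17, Ch. 10].

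Thus, from distance at most $1$, accuracy $\sigma\le1/2$ costs
$$O(\nu\ln(Q/\sigma))\quad\text{operator evaluations}. \tag{1}$$

### B. Game Model

In [1], the defender chooses a scalar $x$ and a deception parameter $\theta$, and receives $B(x,\theta_0)+f_1(y,z)x$. The insider chooses $y$ to maximize $f_2(x,\theta)y+f_3(x)$. Then $N$ attackers play a Nash equilibrium $z$ in a box $\Omega=[z_{\min},z_{\max}]$.

The algorithm of [1] fixes $\theta$ and works on an interval where the insider's response is constant. We take this interval to be $[1,2]$ and suppress $y$ and $\theta$. Let $F(x,z)$ be the attackers' pseudogradient. Their equilibrium $\phi(x)\in\Omega$ satisfies
$$\langle F(x,\phi(x)),z-\phi(x)\rangle\ge0\qquad\text{for all }z\in\Omega .$$
The sensitivity is $\phi'(x)$. The hypergradient is the derivative of the reduced utility $\hat U(x)=B(x,\theta_0)+f_1(y,\phi(x))x$.

**Assumption 2.1.** The map $F:[1,2]\times\mathbb R^N\to\mathbb R^N$ is continuously differentiable, and:

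1. $F(x,\cdot)$ is $\mu$-strongly monotone and $\kappa$-Lipschitz;
2. $\|\mathrm J_xF\|\le\kappa$, and $\mathrm JF$ is $\kappa$-Lipschitz in $(x,z)$;
3. $0\in\Omega$, and $\|\phi(x)\|\le1$ for all $x$.

Let $\mathcal C_{\rm gen}(Q)$ be the class of these games with $\kappa/\mu=Q$ and arbitrary $N$. Let $\mathcal C_{\rm pot}(Q)$ be the subclass in which $\mathrm J_zF$ is symmetric. Recall that $\nu=Q$ and $\nu=\sqrt Q$, respectively. Adding the variational inequalities at two actions shows that $\phi$ is $Q$-Lipschitz, so $\phi'$ exists almost everywhere.

A game is *linear-quadratic* if $F$ is affine. Every strongly monotone affine $F$ comes from the utilities $-\int_0^{z_i}F_i(x,t,z_{-i})\,dt$, which are strictly concave in $z_i$.

**Definition 2.1.** A *query* at $(x,z,p)\in[1,2]\times\mathbb R^N\times\mathbb R^N$ returns $F$, $\mathrm J_xF$, $(\mathrm J_zF)p$ and $(\mathrm J_zF)^\top p$, all evaluated at $(x,z)$. An algorithm knows everything about the game except $F$. It may choose queries adaptively and at random, and may perform any computation between them.

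The inner loop of [1] uses only such queries. With $\omega(x,z)=z-\gamma F(x,z)$ and $0<\gamma<2\mu/\kappa^2$, its online scheme is
$$z^{\ell}=\mathbb P_\Omega\,\omega(x,z^{\ell-1}),\qquad s^{\ell}=\Delta^\ell\big(\mathrm J_z\omega(x,z^\ell)s^{\ell-1}+\mathrm J_x\omega(x,z^\ell)\big). \tag{2}$$
Here $\Delta^\ell$ is diagonal. Its $i$th entry is $1$ if $\omega_i(x,z^\ell)$ lies strictly inside attacker $i$'s interval, $0$ if it lies outside, and a fixed number in $[0,1]$ at an endpoint.

Root-mean-square (RMS) errors always refer to a uniform $x\in[1,2]$. We address two problems:

1. How many queries does any algorithm need to estimate $\phi'(x)$?
2. How far is the scheme (2) from that optimum?

## III. Lower Bound for Sensitivity Computation

We first construct the hard games and then bound what queries reveal about them. Two effects combine in the construction.

First, a signal can be folded once while losing only a fraction $\beta\asymp1/\nu$ of its slope. After $d\asymp\nu\ln(1/\epsilon)$ folds, the slope still exceeds $\epsilon$, but its sign depends on the $d$th binary digit of the input. Second, a separate group of attackers supplies an input whose digits cost about $\nu$ queries each. The product of these counts is $\nu^2\ln(1/\epsilon)$.

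### A. Hard instances

Let $0<\beta\le1/4$ and $\rho=1-\beta$. Write $z=(v,z_+,z_-)$, where the coordinates of $v$ range over $[-1,1]$, and those of the equally long vectors $z_\pm$ range over $[0,1]$. Define
$$Pz=(v,z_+-z_-),\qquad \bar Pz=(v,z_++z_-),\qquad Ez=(0,z_-,z_+).$$

**Lemma 3.1.** *Let $\|A_0\|\le\rho$ and $\|A_1\|\le\beta^2/20$. Put $\Lambda=P-A_0\bar P-A_1$ and*
$$F^{\rm gen}=P^\top(\Lambda z-ax-b)+Ez,\qquad F^{\rm pot}=\Lambda^\top(\Lambda z-ax-b)+\beta Ez .$$
*These maps satisfy part 1 of Assumption 2.1 with $(\mu,\kappa)=(\beta/2,4)$ and $(\beta^2/4,5)$, respectively, and $\mathrm J_zF^{\rm pot}$ is symmetric. Any $z\in\Omega$ with $\Lambda z=ax+b$ and $\langle z_+,z_-\rangle=0$ is the equilibrium of both games.*

*Proof.* We have
$$P^\top P+E=I,\qquad \|Pz\|^2+\|\bar Pz\|^2=2\|z\|^2,\qquad 2\langle z,Ez\rangle=\|\bar Pz\|^2-\|Pz\|^2 .$$
Suppose first that $A_1=0$. Then $\mathrm J_zF^{\rm gen}=I-P^\top A_0\bar P$ has norm at most $3$. Its quadratic form is at least $\|z\|^2-\rho\|Pz\|\|\bar Pz\|\ge\beta\|z\|^2$.

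Next, $\|\Lambda\|\le2$ and $\|Pz\|\le\beta(\|\Lambda z\|/\beta)+\rho\|\bar Pz\|$. Convexity of the square gives $\|\Lambda z\|^2\ge\beta(\|Pz\|^2-\rho\|\bar Pz\|^2)$. Hence
$$\|\Lambda z\|^2+\beta\langle z,Ez\rangle\ge\Big(\frac12+\frac\beta4\Big)\beta\big(\|Pz\|^2-\rho\|\bar Pz\|^2\big)+\frac\beta2\big(\|\bar Pz\|^2-\|Pz\|^2\big)\ge\frac{\beta^2}2\|z\|^2 .$$
Restoring $A_1$ changes either Jacobian by at most $5\|A_1\|\le\beta^2/4$ in norm. This gives the stated constants.

At a point with the two stated properties, both maps are positive multiples of $Ez$, and $\langle Ez,\tilde z-z\rangle=\langle Ez,\tilde z\rangle\ge0$ for all $\tilde z\in\Omega$. ∎

Call a pair $(z_{+,j},z_{-,j})=(t^+,t^-)$ a *gate with value* $t$. Then $t$, $t^+$ and $|t|$ are all linear functions of $z$.

Divide $[1,2]$ into $M$ equal cells with centers $c_i$, and put $\lambda=\beta^2/(200M)$. Let $T$ be an orthogonal $D\times D$ matrix, with $D\ge M$. Take $v\in\mathbb R^D$, gates $p_i,q_i,o_i$ for $i\le M$, and gates $t_1,\dots,t_d$, subject to
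$$\begin{aligned}
p_i&=\lambda(x-c_i), & q_i&=\frac{\lambda^2}{2M}-\lambda|p_i|,\\
v&=\rho Tv+\lambda^2\sum_i q_i^+e_i, & o_i&=\lambda(q_i+v_i),\\
t_1&=\frac{x-1}4+\lambda\sum_i o_i^+,\qquad & t_{j+1}&=\rho|t_j|-\rho^j2^{-j-1}.
\end{aligned}\tag{3}$$

These equations have the form $\Lambda z=ax+b$. The terms $\rho Tv$ and $\rho|t_j|$ define $A_0$, which has norm $\rho$. The other $z$-dependent terms on the right define $A_1$. It has $7M$ nonzero entries of size at most $\lambda$, so $\|A_1\|\le\beta^2/20$.

**Lemma 3.2.** *The two games defined by (3) belong to $\mathcal C_{\rm gen}(8/\beta)$ and $\mathcal C_{\rm pot}(20/\beta^2)$. Let $g(x)$ be the distance from $x$ to the nearest cell endpoint, and put $\xi_i=e_i^\top(I-\rho T)^{-1}e_i$. For $x$ in cell $i$, the equilibrium satisfies*
$$t_1=\frac{x-1}4+\lambda^4g(x)+\lambda^6g(x)\,\xi_i. \tag{4}$$
*There is a square wave $\chi$ of half-period $2^{-d}$, depending only on $d$, such that for all but finitely many $x$,*
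$$|t_d|'=\rho^{d-1}\chi(t_1)\,t_1',\qquad t_1'\ge\frac15,\qquad |t_d|\le\rho^{d-1}2^{-d}. \tag{5}$$

*Proof.* In cell $i$, we have $q_i=\lambda^2g$ and $q_j\le-\lambda^2g$ for $j\ne i$. Therefore $v=\lambda^4g(I-\rho T)^{-1}e_i$ and $\|v\|\le\lambda^3g$. It follows that $o_i\ge0$ and $o_j\le0$ for $j\ne i$, which proves (4). Since $|\xi_i|\le1/\beta$, we obtain $|t_1|\le1/2$ and $t_1'\ge1/5$.

Define $\psi_1(t)=t$ and $\psi_{j+1}=|\psi_j|-2^{-j-1}$, so that $t_j=\rho^{j-1}\psi_j(t_1)$. By induction, $|\psi_j|$ maps each interval $[k2^{-j},(k+1)2^{-j}]\subset[-1/2,1/2]$ affinely onto $[0,2^{-j}]$, with alternating slopes $\pm1$. This proves (5).

The solution of (3) lies in $\Omega$, and its squared norm is at most $\sum_{j\ge1}4^{-j}+(3M+1)\lambda^2\le1$. Also $\|\mathrm J_xF\|\le3\|a\|\le3$, and $\mathrm JF$ is constant. Lemma 3.1 completes the proof. ∎

To complete the three-party game, take a single deception parameter, $f_2\equiv1$, $f_3=B=0$, and $f_1=-|t_d|$. The last expression is linear in $z$, so the standing Assumptions 2.1–2.3 of [1] hold. Except at finitely many $x$, no gate has value zero, and the equilibrium is strictly complementary.

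### B. Query lower bound

The next lemma shows that the digits of the numbers $\xi_i$ are expensive to learn, and that the cost cannot be shared between them. Its proof is in Appendix A.

**Lemma 3.3.** *Let $n$ be a sufficiently large integer, let $m,K,1/\beta\le n$, and let $T$ be a Haar-random orthogonal matrix of order $D=n^{100}$. For $i\le m$, fix a square wave $\chi_i$ whose half-period satisfies*
$$e^{-n}\le\tau_i\le D^{-1}\exp\big(-2000(1+\beta K/m)\big). \tag{6}$$
*If an algorithm guesses $\chi_1(\xi_1),\dots,\chi_m(\xi_m)$ after $K$ adaptive matrix–vector products with $T$ or $T^\top$, then its expected fraction of correct guesses is at most $0.505$.*

**Theorem 3.1.** *There are absolute constants $c>0$ and $Q_0$ such that the following holds in each of $\mathcal C_{\rm gen}(Q)$ and $\mathcal C_{\rm pot}(Q)$. Let $Q\ge Q_0$, $0<\epsilon\le1/100$ and $1\le m\le\epsilon^{-c\nu}$. Suppose that a randomized algorithm receives independent uniform actions $x_1,\dots,x_m\in[1,2]$ and makes at most*
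$$c\,m\,\nu^2\ln(1/\epsilon)$$
*queries in total.*

1. *If it estimates the sensitivities $\phi'(x_k)$, then on some linear-quadratic game in the class, its expected fraction of estimates with error at most $\epsilon$ is at most $0.51$.*
2. *If it guesses the signs of $\hat U'(x_k)$, then on some linear-quadratic game in the class with $|\hat U'|\ge\epsilon$ almost everywhere, its expected fraction of correct signs is at most $0.51$.*

*The number of attackers is polynomial in $m$, $Q$ and $\ln(1/\epsilon)$.*

*Proof.* Take $\beta=8/Q$ or $\beta=\sqrt{20/Q}$, according to the class. Set
$$d=\Big\lceil\frac{\ln(1/\epsilon)}{4\beta}\Big\rceil,\qquad M=1000m^2,\qquad n=Md^2,\qquad D=n^{100},$$
and use (3) with Haar-random $T$. Then $N=D+6M+2d$, $d\ge1/\beta$ and $\rho^{d-1}\ge\sqrt\epsilon$.

Since $\hat U=-x|t_d|$, (5) shows that $\hat U'$ has sign $-\chi(t_1)$ and magnitude at least $\sqrt\epsilon\,(1/5-2^{-d})\ge\epsilon$. An $\epsilon$-accurate sensitivity gives $|t_d|'$ within $\sqrt2\,\epsilon<\sqrt\epsilon/5$, so it also determines $\chi(t_1)$. It therefore suffices to bound the success of guessing $\chi(t_1(x_k))$.

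With probability at least $0.997$, the actions lie in distinct cells and satisfy $g(x_k)\ge M^{-2}$. Condition on such actions, and relabel the coordinates so that $x_k$ corresponds to $\xi_k$. By (4), $\chi(t_1(x_k))$ is a square wave in $\xi_k$ with half-period
$$\tau_k=\frac{2^{-d}}{\lambda^6g(x_k)}\in\big[2^{-d},\,2^{-d}C(md)^{C}\big].$$

Only $T$ is unknown, and a query can be answered with at most six products with $T$ or $T^\top$. Since $\nu\asymp1/\beta$, the total number $K$ of products satisfies $\beta K/m=O(cd)$. Also $\ln m=O(cd)$. For small $c$ we have $K\le n$, and
$$\tau_kD\exp\big(2000(1+\beta K/m)\big)\le C\,2^{-d}d^{C}e^{Ccd}.$$
Choose $c$ small enough that $Cc\le1/2$. The right side is then at most $1$ for large $d$, which $Q\ge Q_0$ ensures. Thus (6) holds.

By Lemma 3.3, the success fraction averaged over $T$ is at most $0.505+0.003<0.51$. Some fixed $T$ satisfies the same bound. ∎

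## IV. Algorithm Design for Sensitivity Computation

We now show that Theorem 3.1 is tight, and then analyze the scheme (2).

### A. An optimal inner loop

Rescale $F$ so that $\kappa=1$. Let $\pi$ be the $2$-periodic function equal to $x$ on $[1,2]$ and to $4-x$ on $[2,3]$. Define the periodic Lipschitz functions
$$z=\phi\circ\pi,\qquad w=F(\pi,z),\qquad u=(z,w^+,w^-).$$
Let $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ refer to normalized Lebesgue measure on one period. Put
$$\mathrm D_hu(x)=\frac{u(x+h)-u(x)}h,\qquad \mathrm S_hu(x)=\frac{u(x+h)-2u(x)+u(x-h)}h .$$

**Lemma 4.1.** *In either class, for every integer $j\ge0$ and $h=2^{-j}$,*
$$\|\mathrm S_hu\|_2+\|u'-\mathrm D_hu\|_2\le CQ^4e^{-j/(66\nu)} .$$

The proof is in Appendix B. The lemma tells us how small a finite-difference step must be.

> **Algorithm 1: Inner loop by two accurate solves**
>
> **Input:** $x\in[1,2]$ and $\epsilon$.
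> 1. Set $j=\lceil C_0\nu\ln(Q/\epsilon)\rceil$ and $h=2^{-j}$, with $C_0$ a large absolute constant.
> 2. Starting from $0$, compute $z_1,z_2$ within $\epsilon h/4$ of $\phi(x)$ and $\phi(\pi(x+h))$. Use extragradient steps for a general game and accelerated steps for a potential game.
> 3. Return $(z_2-z_1)/h$.

**Theorem 4.1.** *For $Q\ge1$ and $0<\epsilon\le1/2$, Algorithm 1 has RMS error at most $\epsilon$ on every game in the class, and makes $O(\nu^2\ln(Q/\epsilon))$ queries. For sufficiently large $Q$ and $\epsilon\le1/Q$, the optimal worst-case number of queries for RMS error $\epsilon$ is therefore $\Theta(\nu^2\ln(1/\epsilon))$.*

*Proof.* By Lemma 4.1, the exact difference quotient has RMS error at most $\epsilon/2$. The inexact solves add at most $\epsilon/2$. By (1), they cost $O(\nu\ln(Q/(\epsilon h)))=O(\nu^2\ln(Q/\epsilon))$ queries.

Conversely, RMS error $\epsilon$ implies error at most $2\epsilon$ with probability at least $3/4$. Apply Theorem 3.1 with $m=1$ and accuracy $2\epsilon$. ∎

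**Remark 4.1.** If no constraint is ever active, then $\phi'=-(\mathrm J_zF)^{-1}\mathrm J_xF$ is $O(Q^3)$-Lipschitz. A step $h$ polynomial in $\epsilon/Q$ then suffices, and the cost falls to $O(\nu\ln(Q/\epsilon))$. The second factor $\nu$ is thus caused by the box.

### B. Convergence analysis of the online scheme

The following theorem is proved in Appendix C. Its first part needs neither strict complementarity nor an identification radius.

**Theorem 4.2.** *Run (2) from $z^0=s^0=0$.*

1. *If $\gamma=\mu/\kappa^2$, then on every game in $\mathcal C_{\rm gen}(Q)$ the RMS error of $s^\ell$ is at most $CQ^6\exp(-\ell/(264Q^3))$.*
2. *Let $Q$ be sufficiently large, $0<\epsilon\le1/100$ and $\ell\le cQ^3\ln(1/\epsilon)$. For every $0<\gamma<2\mu/\kappa^2$, there is a linear-quadratic game in $\mathcal C_{\rm gen}(Q)$ on which $\|s^\ell-\phi'(x)\|>\epsilon$ for a set of actions of measure at least $1/2$.*

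For large $Q$, $\epsilon\le1/Q$ and $\gamma=\mu/\kappa^2$, the worst-case iteration count is consequently $\Theta(Q^3\ln(1/\epsilon))$.

## V. Implications for DSE Seeking

In this regime, the cold-started inner loop of [1] can be accelerated by a factor of order $Q$, and by no more.

The required tolerance is also much smaller than the desired error. With $\gamma=\mu/\kappa^2$, we have $\|z^\ell-\phi(x)\|\le e^{-\ell/(2Q^2)}$. At the last iteration covered by part 2 of Theorem 4.2, the equilibrium error is therefore $\epsilon^{\Omega(Q)}$, while the sensitivity error exceeds $\epsilon$ on half of the interval.

These bounds concern the inner loop at random actions. They do not bound the total cost of finding a DSE, since an outer method need not compute accurate derivatives. The reduced utility used in part 2 of Theorem 3.1 is not concave, so it does not satisfy [1, Assumption 4.1]. The sensitivity statements do not involve the defender's utility. None of the results contradicts the asymptotic convergence theorem of [1].

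## VI. Conclusion

This paper determined, up to constant factors for large $Q$ and $\epsilon\le1/Q$, the worst-case cost of differentiating a box-constrained attacker equilibrium at a random defender action. The box squares the condition-number factor in both general and potential games. The cold-started online scheme loses one further factor $Q$ on general games.

We did not optimize the constants or the large degree of the polynomial bounding $N$. The smallest number of attackers that forces the lower bound, and the optimal cost under general polyhedral constraints, are left open.

## Appendix A

**Proof of Lemma 3.3**

Fix the algorithm's random choices. All $o(1)$ terms are uniform as $n\to\infty$.

*Step 1: The unobserved part of $T$.* At each stage, $T$ is known on a subspace $\mathcal A$, and $T^\top$ is known on $\mathcal B=T\mathcal A$. We may assume that each product is either *forward*, asking for $b=Ta$ with a unit vector $a\in\mathcal A^\perp$, or *backward*, asking for $a=T^\top b$ with a unit vector $b\in\mathcal B^\perp$. Put
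$$W=T\mathbb P_{\mathcal A},\qquad V=T-W,\qquad R=(I-\rho W)^{-1},$$
so that $\|R\|\le1/\beta\le n$.

Given the history, $V$ is a uniformly distributed isometry from $\mathcal A^\perp$ onto $\mathcal B^\perp$. Indeed, such an isometry maps a fixed unit vector to a uniform unit vector. Given that image, it is again uniform between the orthogonal complements. The same holds for its transpose, and the claim follows by induction.

Let $\mathcal S$ be the span of $\mathcal A$, $\mathcal B$, $e_1,\dots,e_m$ and the queried vector. Call a product *regular* if the projection of its answer onto $\mathcal S$ has norm at most $n^{-46}$. We consider at most $n^3$ products, so $\dim\mathcal S\le3n^3$. The conditional mean square of this projection is at most $6n^3/D$. By Markov's inequality and a union bound, given any history, all subsequent products are regular with probability at least $1-6n^{-2}$.

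*Step 2: Residuals shrink slowly.* For $e\in\operatorname{span}(e_1,\dots,e_m)$, define
$$r=r(e)=\mathbb P_{\mathcal A^\perp}Re,\qquad l=l(e)=\mathbb P_{\mathcal B^\perp}R^\top e .$$
Both lie in $\mathcal S$, because $Re\in e+\mathcal B$ and $R^\top e\in e+\mathcal A$. Mark quantities after a product by a tilde. Then $\tilde W=W+ba^\top$, and
$$\tilde R-R=\rho\tilde Rba^\top R=\rho Rba^\top\tilde R. \tag{7}$$
Consequently,
$$\tilde r=r-\langle a,r\rangle a+\rho\langle a,r\rangle\,\mathbb P_{\tilde{\mathcal A}^\perp}\tilde Rb .$$

For a regular backward product, $|\langle a,r\rangle|\le n^{-46}\|r\|$. Hence $\|\tilde r\|=(1+O(n^{-45}))\|r\|$.

For a regular forward product, $\|\tilde Rb-b\|=\rho\|\tilde R\tilde Wb\|\le n^{-45}$. Moreover, $r-\langle a,r\rangle a\in\mathcal S$ and $\|\mathbb P_{\mathcal S}b\|\le n^{-46}$. Since $\rho\ge3/4$, it follows that
$$\|\tilde r\|^2=(1+O(n^{-45}))\big(\|r\|^2-(1-\rho^2)\langle a,r\rangle^2\big). \tag{8}$$
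By transposition, the same estimates hold for $l$, with the two kinds of product exchanged.

Let $\Gamma$ be the Gram matrix of $r(e_1),\dots,r(e_m)$. Initially $\Gamma=I$. The estimates above are uniform in $e$, and the rank-one form $\langle a,r(e)\rangle^2$ is dominated by $\|r(e)\|^2$. Thus every regular product gives
$$\det\tilde\Gamma\ge\rho^2(1-Cn^{-45})^m\det\Gamma,\qquad \tilde\Gamma\preceq(1+Cn^{-45})\Gamma .$$
After $K$ regular products, $\det\Gamma\ge\rho^{2K}/2$ and $\Gamma\preceq2I$. The same holds for $l$.

Put $\sigma_i=\|l(e_i)\|\|r(e_i)\|\le2$. Hadamard's determinant inequality gives
$$\sum_{i\le m}\ln(2/\sigma_i)\le2m+4\beta K .$$
All but at most $m/500$ indices therefore satisfy
$$\sigma_i\ge\exp\big(-2000(1+\beta K/m)\big)\ge D\tau_i. \tag{9}$$

*Step 3: Large residuals hide the sign.* Fix a regular history of $K$ products and an index $i$ satisfying (9). The algorithm's guess is now fixed. Take $e=e_i$ and drop the index. We show that, conditionally on this history, $\chi(\xi)$ takes each value with probability $1/2+o(1)$.

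Let $\hat\xi=e^\top Re$ and $R_*=(I-\rho T)^{-1}$. The resolvent identity gives $R_*-R=\rho RVR+\rho^2RVR_*VR$. At every stage, therefore,
$$|\xi-\hat\xi|\le2n\sigma. \tag{10}$$

For the analysis, reveal more of $T$ through forward products with $a=r/\|r\|$, and write $\vartheta=\langle l/\|l\|,b\rangle$. If a residual vanishes after an irregular product, replace its direction by any unit vector in the corresponding complement.

By (7), $\tilde Rb=(1+\rho a^\top\tilde Rb)Rb$. For a regular product, $a^\top\tilde Rb=O(n^{-45})$. Since $e^\top Rb=\langle l,b\rangle$, (7) and (8) show that a regular product makes the updates
$$\hat\xi\ \mapsto\ \hat\xi+\rho\sigma\vartheta\,(1+O(n^{-45})),\qquad \sigma\ \mapsto\ \rho\sigma\,(1+O(n^{-45})), \tag{11}$$
with $|\vartheta|\le n^{-46}$.

First continue until $\sigma\le n^{60}\tau$. On the regular event, (6), (9) and (11) show that this takes at most $2n^2$ products, and ends at values $\hat\xi_0,\sigma_0$ with
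$$\tfrac12n^{60}\tau\le\sigma_0\le n^{60}\tau .$$
Condition on the history up to that time, and make $n^2$ further products. Their variables $\vartheta_1,\dots,\vartheta_{n^2}$ are independent: given its past, each is a coordinate of a uniform point on a sphere of predetermined dimension. Define
$$\bar\xi=\hat\xi_0+\sigma_0\sum_{j\le n^2}\rho^j\vartheta_j .$$
With probability $1-o(1)$ these products are regular, and then (10) and (11) give
$$|\xi-\bar\xi|\le C\sigma_0\big(n^2\cdot n^{-43}\cdot n^{-46}+ne^{-n}\big)=o(\tau). \tag{12}$$

The density of $\vartheta_1$ is unimodal and at most $\sqrt D=n^{50}$. Given $\vartheta_2,\dots,\vartheta_{n^2}$, the density $f$ of $\bar\xi$ is therefore unimodal, with $\max f=O(n^{-10}/\tau)$. Comparing a Riemann sum with its integral gives
$$\Big|\sum_{k\in\mathbb Z}f(t+2k\tau)-\frac1{2\tau}\Big|\le2\max f\qquad\text{for all }t .$$
Thus $\bar\xi$ modulo $2\tau$ is within $o(1)$ of uniform in total variation. In particular, $\chi(\bar\xi)$ takes each value with probability $1/2+o(1)$. By (12), it equals $\chi(\xi)$ with probability $1-o(1)$.

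Averaging over histories and indices bounds the expected fraction of correct guesses by $1/2+1/500+o(1)\le0.505$. ∎

## Appendix B

**Proof of Lemma 4.1**

Recall that $\kappa=1$ and $\mu=1/Q$. Let $J(x)=\mathrm J_zF(\pi(x),z(x))$ and $0<h\le1$. Since $z$ is $Q$-Lipschitz, Taylor's formula gives
$$\mathrm S_hw=J\,\mathrm S_hz+\mathcal E_h,\qquad \|\mathcal E_h(x)\|\le|\mathrm S_h\pi(x)|+2Q^2h .$$
The function $\mathrm S_h\pi$ is bounded by $2$ and vanishes farther than $h$ from the integers. Hence $\|\mathcal E_h\|_2^2\le25Q^4h$.

Put $\alpha=\mu/4$ for general games and $\alpha=1/4$ for potential games. In both cases $\mu\alpha=1/(4\nu^2)$, and
$$\langle p,Jp\rangle\ge\frac\mu2\|p\|^2+2\alpha\|Jp\|^2\qquad\text{for all }p. \tag{13}$$
For potential games this uses $J\succeq J^2$. Define
$$f=(z-z_{\min}+\alpha w^-,\ z_{\max}-z+\alpha w^+),\qquad g=(w^+,w^-).$$
The equilibrium conditions imply $f,g\ge0$ and $f_ig_i=0$ for every $i$. Set
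$$G_h=-\langle\mathrm D_hf,\mathrm D_hg\rangle_2,\qquad H_h=\frac\mu4\|\mathrm S_hz\|_2^2+\alpha\|\mathrm S_hg\|_2^2 .$$

*Step 1: Complementarity bounds $G_h$.* The number $h^2G_h$ is the mean of
$$\langle f(x+h),g(x)\rangle+\langle f(x),g(x+h)\rangle\ge0 .$$
If $f_i(x+h)g_i(x)>0$, then $f_i(x)=g_i(x+h)=0$. Nonnegativity then gives $f_i(x+h)\le h\,\mathrm S_hf_i(x)$ and $g_i(x)\le h\,\mathrm S_hg_i(x+h)$. The other term is treated symmetrically. By Cauchy–Schwarz, $G_h\le2\|\mathrm S_hf\|_2\|\mathrm S_hg\|_2$.

Now $\|\mathrm S_hf\|_2\le\sqrt2\|\mathrm S_hz\|_2+\alpha\|\mathrm S_hg\|_2$ and $\|\mathrm S_hz\|_2\|\mathrm S_hg\|_2\le2\nu H_h$. Therefore
$$0\le G_h\le8\nu H_h. \tag{14}$$

*Step 2: Monotonicity bounds $H_h$.* The vectors $\mathrm D_hf(x)$ and $\mathrm D_hf(x-h)$ have average $\mathrm D_{2h}f(x-h)$ and difference $\mathrm S_hf(x)$. The same holds for $g$. Translation invariance and the definitions of $f,g$ give
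$$4(G_{2h}-G_h)=\langle\mathrm S_hf,\mathrm S_hg\rangle_2=\langle\mathrm S_hz,\mathrm S_hw\rangle_2+\alpha\big(\|\mathrm S_hg\|_2^2-\|\mathrm S_hw\|_2^2\big).$$
Insert $\mathrm S_hw=J\,\mathrm S_hz+\mathcal E_h$, and use (13) and Young's inequality. This yields
$$4(G_{2h}-G_h)\ge H_h-2Q\|\mathcal E_h\|_2^2\ge H_h-50Q^5h. \tag{15}$$

*Step 3: Iteration over scales.* Put $q=32\nu/(32\nu+1)$. Inequalities (14) and (15) give $G_h\le qG_{2h}+13Q^5h$. Periodicity gives $G_2=0$. Since $q\ge32/33$, we obtain $G_{2^{-j}}\le CQ^5q^j$.

By (15), $H_{2^{-j}}$ obeys a bound of the same form. Hence $\|\mathrm S_{2^{-j}}u\|_2\le CQ^3q^{j/2}$.

Finally, $\mathrm D_{2h}u-\mathrm D_hu=\frac12\mathrm S_hu(\cdot+h)$, and $\mathrm D_hu\to u'$ in $L^2$ as $h\to0$. Thus
$$\|u'-\mathrm D_{2^{-j}}u\|_2\le\frac12\sum_{i>j}\|\mathrm S_{2^{-i}}u\|_2\le CQ^3\nu\,q^{j/2}.$$
The lemma follows from $\nu\le Q$ and $q\le e^{-1/(33\nu)}$. ∎

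## Appendix C

**Proof of Theorem 4.2**

*Part 1.* Use the notation of Section IV-A. Then $\gamma=1/Q$, and $\omega(x,\cdot)$ is a contraction with factor $\eta=\sqrt{1-Q^{-2}}$. In particular, $\|z^\ell-z(x)\|\le\eta^\ell$.

Fix $x\in(1,2)$ at which $u$ is differentiable, and fix $0<h\le1$. Put
$$\mathcal R=\|u'(x)-\mathrm D_hu(x)\|+\|\mathrm S_hu(x)\| .$$
Every nonnegative scalar function $f$ satisfies $-f/h\le\mathrm D_hf\le\mathrm S_hf+f/h$. Where $f$ is differentiable, it follows that
$$|f'|\le|f'-\mathrm D_hf|+|\mathrm S_hf|+f/h. \tag{16}$$

Let $\delta=\omega(x,z^\ell)-\omega(x,z)$, so that $\|\delta\|\le\eta^\ell$. Recall that $z=\mathbb P_\Omega(z-\gamma w)$. If $\Delta^\ell_{ii}\ne1$, then $z_i$ is within $|\delta_i|$ of an endpoint of its interval. If $\Delta^\ell_{ii}\ne0$, then $\gamma|w_i|\le|\delta_i|$. Apply (16) to the distance of $z_i$ from that endpoint in the first case, and to $\gamma w_i^\pm$ in the second. Taking Euclidean norms over these coordinates gives
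$$\|(I-\Delta^\ell)z'\|+\gamma\|\Delta^\ell w'\|\le3(\mathcal R+\eta^\ell/h).$$

Since $\frac{d}{dx}\omega(x,z(x))=z'-\gamma w'$, the recursion (2) implies
$$\begin{aligned}
s^\ell-z'={}&\Delta^\ell\,\mathrm J_z\omega(x,z^\ell)(s^{\ell-1}-z')-(I-\Delta^\ell)z'-\gamma\Delta^\ell w'\\
&+\Delta^\ell\big(\mathrm J\omega(x,z^\ell)-\mathrm J\omega(x,z)\big)\binom1{z'} .
\end{aligned}$$
The last term has norm at most $2\eta^\ell$. Hence
$$\|s^\ell-z'\|\le\eta\|s^{\ell-1}-z'\|+3\mathcal R+5\eta^\ell/h .$$
Using $1/(1-\eta)\le2Q^2$, we obtain
$$\|s^\ell-z'\|\le Q\eta^\ell+5\ell\eta^\ell/h+6Q^2\mathcal R .$$
Choose $h=2^{-j}$ with $j=\lfloor\ell/(4Q^2)\rfloor$. The first two terms are at most $CQ^2e^{-\ell/(8Q^2)}$. By Lemma 4.1, the third has RMS value at most $CQ^6e^{-\ell/(264Q^3)}$.

*Part 2.* Put $\beta=8/Q$, $\lambda=\beta^2/40$ and $d=\lceil\ln(1/\epsilon)/(4\beta)\rceil\ge1/\beta$. After rescaling, $(\mu,\kappa)=(\beta/2,4)$, so $\gamma<\beta/16$. Use $F^{\rm gen}$ from Lemma 3.1 with the equations
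$$v_1=\rho v_1+\frac\beta2,\qquad v_2=\lambda\Big(v_1-\frac12\Big)+\zeta,\qquad t_1=\frac{x-1}4+\lambda v_2,$$
and with $t_2,\dots,t_d$ as in (3). Restrict $v_2$ to $[0,1]$.

Consider the two games with $\zeta=2^{-d}/\lambda$ and $\zeta=2^{1-d}/\lambda$. For large $Q$ we have $\zeta\le1/2$. The equilibrium then has $v=(1/2,\zeta)$, and both games belong to $\mathcal C_{\rm gen}(Q)$.

The equilibrium values of $t_1$ differ by $2^{-d}$. Thus, except at finitely many $x$, the derivative $|t_d|'$ equals $\rho^{d-1}/4$ in one game and $-\rho^{d-1}/4$ in the other. The two sensitivities differ by at least $\sqrt\epsilon/(2\sqrt2)>2\epsilon$.

In both games, the iterates satisfy $v_1^k-\frac12=-\frac12(1-\gamma\beta)^k$. While $v_2^k=0$, the corresponding coordinate of $\omega(x,z^k)$ is
$$\gamma\Big(\zeta-\frac\lambda2(1-\gamma\beta)^k\Big).$$
For $k\le d/\beta^2$, we have $(1-\gamma\beta)^k\ge e^{-d/8}$. This coordinate is then negative for large $Q$, because $\lambda\ge1/(40d^2)$. By induction, $v_2^k$ and the corresponding entry of $\Delta^k$ vanish in both games throughout this range.

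The games differ only in the constant term of that coordinate of $F$. They therefore produce the same $z^k$ and $s^k$ for all $k\le d/\beta^2$, a range that includes all $k\le Q^3\ln(1/\epsilon)/2048$. For almost every $x$, the common estimate has error greater than $\epsilon$ in at least one game. In one of the two games, this happens on a set of measure at least $1/2$. ∎

## References

[1] X. Xin, G. Xu, and Y. Hong, "Deception equilibrium analysis for three-party Stackelberg game with insider," arXiv:2604.02807, 2026.

[2] P. D. Grontas, G. Belgioioso, C. Cenedese, M. Fochesato, J. Lygeros, and F. Dörfler, "BIG Hype: Best intervention in games via distributed hypergradient descent," *IEEE Trans. Autom. Control*, 2024.

[3] R. Grazzi, L. Franceschi, M. Pontil, and S. Salzo, "On the iteration complexity of hypergradient computation," in *Proc. ICML*, 2020.

[4] Q. Bertrand et al., "Implicit differentiation for fast hyperparameter selection in non-smooth convex learning," *J. Mach. Learn. Res.*, vol. 23, 2022.

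[5] J. Bolte, E. Pauwels, and S. Vaiter, "Automatic differentiation of nonsmooth iterative algorithms," arXiv:2206.00457, 2022.

[6] R. Grazzi, M. Pontil, and S. Salzo, "Nonsmooth implicit differentiation: Deterministic and stochastic convergence rates," arXiv:2403.11687, 2024.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[8] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Proc. COLT*, 2020.

[9] B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," arXiv:0903.4817, 2009.

[10] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," arXiv:1205.0079, 2012.

[11] M. Telgarsky, "Benefits of depth in neural networks," in *Proc. COLT*, 2016.

[12] E. Winston and J. Z. Kolter, "Monotone operator equilibrium networks," in *Proc. NeurIPS*, 2020.

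[13] G. Bourdaud and Y. Meyer, "Fonctions qui opèrent sur les espaces de Sobolev," *J. Funct. Anal.*, vol. 97, pp. 351–360, 1991.

[14] R. Musina and A. I. Nazarov, "A note on truncations in fractional Sobolev spaces," arXiv:1701.04425, 2017.

[15] K.-O. Widman, "Hölder continuity of solutions of elliptic systems," *Manuscripta Math.*, vol. 5, 1971.

[16] P. Tseng, "On linear convergence of iterative methods for the variational inequality problem," *J. Comput. Appl. Math.*, vol. 60, 1995.

[17] A. Beck, *First-Order Methods in Optimization*. SIAM, 2017.
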